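\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\Hom}{\mathrm{Hommel}}
\newcommand{\Hoch}{\mathrm{Hochberg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On Gaussian Width and the Limiting Error Rates of Stepwise Procedures under Positive Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one-sided tests of normal means, the familywise error rate (FWER) of Holm's method tends to zero whenever all correlations are at least a fixed $\delta\in(0,1)$. A recent article obtained the same limit for Hochberg's and Hommel's procedures under equicorrelation and asked what happens for general correlation matrices. We answer this for all matrices with entries at least $\delta$. The deciding quantity is the Gaussian width $w$, the expected maximum of the centered statistics. Under the global null, the FWER of either procedure tends to zero if and only if $w\to\infty$. In that case Hommel's procedure satisfies
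\[
\frac{\delta}{(2-\delta)^2}-o(1)\;\le\;\frac{-2\log \FW}{w^2}\;\le\;\frac1\delta+o(1),
\]
and every value between the two constants, endpoints included, occurs as a limit. These bounds involve neither the number of hypotheses nor an upper bound on the correlations. When $w\to\infty$, the power also vanishes if all means are at most $mw$ for a fixed $m<\delta/(2-\delta)$, and this constant cannot be increased. The upper bounds on FWER and power extend, with the same sharp constants, to all symmetric nonrandomized procedures that control the FWER under arbitrary dependence.
\end{abstract}

\section{Introduction}

Test statistics that share a control group, a batch effect or a spatial neighborhood are positively correlated, usually to very different degrees. Some pairs are close to being duplicates while others have little in common. The standard multiple testing procedures ignore this structure, and one would like to know how conservative they become as a result.

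For the Bonferroni method the question is well understood. Das and Bhandari \cite{DasB} bounded its limiting familywise error rate (FWER) under equicorrelated normality. Dey and Bhandari \cite{DeyB} showed that the limit is zero, and that it stays zero for general correlations bounded away from zero. Dey \cite{Dey} extended this to step-down procedures and later to elliptically contoured distributions \cite{Dey2}. Datta and Dey proposed an asymptotically exact procedure for the equicorrelated model \cite{DD1} and studied weak dependence \cite{DD2}. Finner, Dickhaus and Roters \cite{FDR} analyzed the Benjamini--Hochberg procedure for exchangeable statistics.

Less is known about the procedures of Hochberg \cite{Hoch} and Hommel \cite{Hom88}. Dey \cite{Dey} obtained zero limits for their FWER and power under a fixed equicorrelation and bounded means. He raised two further problems: to treat general correlated normal setups, and to decide whether zero limits hold for wider classes such as the consonant procedures. The difficulty he identifies is that these procedures depend on many order statistics at once, so that Slepian's inequality does not apply directly.

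The present work determines how far the zero limits extend when all correlations are at least $\delta\in(0,1)$. This hypothesis, which suffices for step-down procedures, does not suffice for Hochberg's or Hommel's. Under the global null, what must be added is exactly that the expected maximum $w$ of the statistics diverges (Corollary \ref{cor:iff}). We then find the full range of rates for Hommel's procedure on the scale $w^2$ (Theorem \ref{thm:range}). The main step, Theorem \ref{thm:main}, replaces the missing Slepian comparison: for a given large width, equicorrelation maximizes the probability of a rejection to first order in the exponent. The same theorem shows that the means may grow at any rate $mw$ with $m<\delta/(2-\delta)$ while the power still vanishes, and an example shows that no larger constant works. To our knowledge, the earlier literature contains no necessary and sufficient condition and no dimension-free rate for these two procedures.

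Three ingredients come from other work. Studying the level sets of a Gaussian vector by rotating it against an independent copy is a device of Chatterjee, Dembo and Ding \cite{CDD} and Ding, Eldan and Zhai \cite{DEZ}. They use it to describe typical realizations, whereas our sharp rates concern exponentially rare ones. We reach those through the drift of F\"ollmer \cite{Fol} (see Lehec \cite{Leh}). The passage from Hommel's procedure to all symmetric procedures adapts an argument of Vovk, Wang and Wang \cite{VWW}.

Section 2 sets out the framework and the tools. Section 3 gives the criterion for a zero limit, and Section 4 the sharp rates. Section 5 deals with power. Section 6 mentions some remaining questions.

\section{Preliminaries}

\subsection{Testing Framework}

We observe $X_i=\mu_i+Y_i$ for $1\le i\le n$, where $Y\sim\mathcal N(0,\Sigma_n)$ and $\Sigma_n=(\rho_{ij})$ is a correlation matrix, possibly singular. We test
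\[
H_{0i}:\mu_i=0\quad\text{against}\quad H_{1i}:\mu_i>0
\]
with the $p$-values $P_i=\Pb(X_i)$, where $\Pb=1-\Phi$. Their order statistics are $P_{(1)}\le\dots\le P_{(n)}$. The level $\alpha\in(0,1)$ is fixed and $z=\Pb^{-1}(\alpha)$. Means and correlations may depend on $n$.

Let $\mathcal A$ be the set of true nulls. For a multiple testing procedure (MTP) $T$, let $R_n(T)$ be the number of rejections. We write $\FW_T$ for the probability of rejecting some true null and $\mathrm{AnyPwr}_T$ for the probability of rejecting some false null.

Let $\mathcal C_n(\delta)$ be the set of $n\times n$ correlation matrices with all entries at least $\delta$, and let $M_n(\rho)$ be the equicorrelation matrix. Throughout, $Z_0,Z_1,\dots$ are independent standard normal variables.

\begin{definition}
The \emph{Gaussian width} of a nonempty set $S$ of indices is $w(S)=\EE\max_{i\in S}Y_i$. We put $w_n=w(\{1,\dots,n\})$, and write $w$ for $w_n$ in proofs.
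\end{definition}

Under $M_n(\rho)$ we have $w_n=\sqrt{1-\rho}\;\EE\max_{1\le j\le n}Z_j\sim\sqrt{2(1-\rho)\log n}$. In general $w_n$ can be far smaller than $\sqrt{\log n}$.

\subsection{Hommel's Procedure and Symmetric Procedures}

The Simes test rejects a set $S$ if $P_{(k:S)}\le k\alpha/|S|$ for some $k$, where $P_{(k:S)}$ is the $k$th smallest $p$-value in $S$. Hommel's procedure \cite{Hom88} rejects $H_{0i}$ if and only if the Simes test rejects every $S$ containing $i$. Hochberg's procedure is the step-up MTP with cutoffs $\alpha/(n-i+1)$. Its rejections are always among Hommel's \cite{Hom89}. Both procedures reject everything when $P_{(n)}\le\alpha$, and both reject something when $P_{(1)}\le\alpha/n$.

\begin{lemma}\label{lem:hom}
Let $N(u)=\#\{j:P_j>u\}$. Hommel's procedure at level $\alpha$ has the following properties.
\begin{enumerate}
\item[(a)] If it makes a rejection, then $(N(\alpha)+1)P_{(1)}\le\alpha$.
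\item[(b)] If $2N(\alpha/2)P_{(1)}\le\alpha$, then it makes a rejection.
\item[(c)] If it rejects a true null, then it also does so when applied to $\mathcal A$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:hom}}]
(a) If $H_{0i}$ is rejected, then $P_i\le\alpha$. The Simes test can reject the set $\{i\}\cup\{j:P_j>\alpha\}$ only through $k=1$, so $P_i\le\alpha/(N(\alpha)+1)$.

(b) Let $S$ contain an index with the smallest $p$-value. If at least half of the $p$-values in $S$ are at most $\alpha/2$, then $S$ is rejected. Otherwise $|S|<2N(\alpha/2)$, and $S$ is rejected through $k=1$.

(c) This is immediate from the definition.
\end{proof}

\begin{definition}
An MTP is \emph{symmetric} if it is a nonrandomized function of the $p$-values and permuting the $p$-values permutes its rejections accordingly. It is \emph{universally valid} if its FWER is at most $\alpha$ for every set $\mathcal A$ and every joint law of the $p$-values with $\PP(P_i\le u)\le u$ for all $i\in\mathcal A$ and $u\in[0,1]$.
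\end{definition}

The next lemma is the multiple testing form of \cite[Theorem 3.1]{VWW}. It assumes neither monotonicity nor consonance.

\begin{lemma}\label{lem:sym}
Every rejection of a symmetric, universally valid MTP is a rejection of Hommel's procedure.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:sym}}]
Suppose that the MTP rejects $H_{0i}$ at the vector $p$. Let $S\ni i$ and $a=\min_k|S|p_{(k:S)}/k\le1$. Take $\mathcal A=S$ and keep $P_j=p_j$ outside $S$. With probability $a$, let $(P_j)_{j\in S}$ be a uniformly random rearrangement of $(p_j)_{j\in S}$. Otherwise set these $p$-values equal to $1$.

Let $u<1$, and let $k$ be the number of $j\in S$ with $p_j\le u$. For $j\in S$ we have $\PP(P_j\le u)=ak/|S|$. This is zero if $k=0$ and at most $p_{(k:S)}\le u$ otherwise. By symmetry the FWER is at least $a$. Hence $a\le\alpha$, which says that the Simes test rejects $S$.
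\end{proof}

Let $\mathcal T$ be the class of MTPs whose rejections are always among those of Hommel's procedure at level $\alpha$. It contains Hommel's and Hochberg's procedures and every symmetric, universally valid MTP. One MTP of the last kind is Hommel's procedure at level $\alpha/\sum_{k=1}^nk^{-1}$, which is universally valid by the inequality of \cite{Hom83}. We denote it by $T^*$.

\subsection{Gaussian Tools}

Write $Y_j=\ip{v_j}{G}$, where $G$ is standard normal in $\RR^n$ and the $v_j$ are unit vectors with $\ip{v_i}{v_j}=\rho_{ij}$. Put $\Psi(x)=\max_j\ip{v_j}{x}$. The law of $\Psi(G)$ has no atoms.

The Gaussian concentration inequality \cite{Led} states that, for a centered Gaussian vector with variances at most one,
\begin{equation}\label{eq:conc}
\PP\Big(\pm\Big(\max_{j\in S}Y_j-w(S)\Big)\ge x\Big)\le e^{-x^2/2},\qquad x\ge0.
\end{equation}
For $\Sigma_n\in\mathcal C_n(\delta)$, Slepian's inequality \cite{Sle} gives, for all $x$,
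\begin{equation}\label{eq:slep}
\PP\Big(\max_{j\in S}Y_j\ge x\Big)\le\PP\Big(\sqrt\delta Z_0+\sqrt{1-\delta}\max_{1\le j\le|S|}Z_j\ge x\Big).
\end{equation}
In particular $w(S)\le\sqrt{2(1-\delta)\log|S|}$.

Let $G'$ be an independent copy of $G$. For $t\in(0,1)$ put $G^t=-tG+\sqrt{1-t^2}\,G'$. The vector $G^\perp=\sqrt{1-t^2}\,G+tG'$ is standard normal and independent of $G^t$. If a random index $J$ is independent of $G^\perp$, then $\xi=\ip{v_J}{G^\perp}$ is standard normal and
\begin{equation}\label{eq:rot}
\ip{v_J}{G}=-t\ip{v_J}{G^t}+\sqrt{1-t^2}\,\xi,\qquad
\ip{v_J}{G'}=\sqrt{1-t^2}\,\ip{v_J}{G^t}+t\xi .
\end{equation}
Finally, Mehler's formula \cite[Section 1.4]{Nua} states that square integrable vector-valued functions $f,g$ satisfy
\begin{equation}\label{eq:mehler}
\EE\ip{f(G^t)}{g(G)}=\sum_{k\ge0}(-t)^k\ip{\Pi_kf}{\Pi_kg}_{L^2},
\end{equation}
where $\Pi_k$ is the projection on the $k$th Wiener chaos. It holds equally when $G,G'$ are independent Brownian paths. It implies that the indicators of an event about $G$ and an event about $G^t$ have covariance at most $t$ in absolute value.

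\section{Limiting FWER of Hochberg's and Hommel's Procedures}

We begin with a lower bound that holds for every $n$.

\begin{theorem}\label{thm:lower}
Let $\Sigma_n\in\mathcal C_n(\delta)$ with $\delta>0$. Under any configuration of true and false nulls, Hochberg's and Hommel's procedures reject all hypotheses with probability at least
\[
\PP(P_{(n)}\le\alpha)\ge\frac12\,\Pb\Big(\frac{w_n+|z|+2}{\sqrt\delta}\Big).
\]
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:lower}}]
Let $x$ be the point of smallest norm in the convex hull of the $v_j$. Then $|x|^2\ge\delta$ and $\ip{v_j}{x}\ge|x|^2$ for every $j$. With $Z=\ip{x}{G}/|x|$ we can therefore write
\[
Y_j=c_jZ+\widetilde Y_j,\qquad c_j\ge\sqrt\delta,
\]
where $\widetilde Y$ is a centered Gaussian vector independent of $Z$. Jensen's inequality gives $\EE\max_j\widetilde Y_j\le w$. By symmetry and \eqref{eq:conc}, $\min_j\widetilde Y_j\ge-w-2$ with probability at least $1/2$. If in addition $Z\ge(w+|z|+2)/\sqrt\delta$, then $X_j\ge Y_j\ge z$ for all $j$.
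\end{proof}

In the other direction, the lower bound on the correlations may even tend to zero, and no condition on the means is needed.

\begin{theorem}\label{thm:zero}
Let $\Sigma_n\in\mathcal C_n(\delta_n)$ with $\delta_n\in(0,1)$. If $\delta_n\,w(\mathcal A)^2\to\infty$, then $\FW_T\to0$ uniformly over $T\in\mathcal T$, whatever the means of the false nulls.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:zero}}]
By Lemma \ref{lem:hom}(c) it suffices to treat Hommel's procedure under the global null. Write $\delta=\delta_n$. Suppose that $\FW_{\Hom}\ge2\eta>0$ along a subsequence. Choose $q$ with $\PP(\Psi(G)\ge q)=\eta$. Then $q=w+O(1)$ by \eqref{eq:conc}, so $q\to\infty$ and $\delta q^2\to\infty$.

Put $S=\{j:\ip{v_j}{G}<z\}$ and $k=\lfloor\alpha/\Pb(q)\rfloor$. By Lemma \ref{lem:hom}(a), a rejection with $\Psi(G)<q$ forces $|S|\le k$. Hence $\PP(|S|\le k)\ge\eta$.

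Fix $x_0$ with $2\Pb(x_0)=\eta^2/2$ and set $t=(x_0+|z|+1)/q$. Let $J$ be the first index maximizing $\ip{v_j}{G^t}$. By the covariance bound following \eqref{eq:mehler}, the event
\[
\{|S|\le k,\ \Psi(G^t)\ge q,\ |\xi|\le x_0\}
\]
has probability at least $\eta^2/2-t$. On this event \eqref{eq:rot} gives
\[
\ip{v_J}{G}\le-tq+x_0<z,\qquad \ip{v_J}{G'}\ge(1-t^2)q-tx_0\ge q-C/q,
\]
with $C$ independent of $n$. In particular $J\in S$. Since $S$ is independent of $G'$, we may apply \eqref{eq:slep} conditionally on $G$ to obtain
\[
\frac{\eta^2}{2}-t\le\PP\Big(\sqrt\delta Z_0+\sqrt{1-\delta}\max_{1\le j\le k}Z_j\ge q-\frac Cq\Big)\le\Pb\Big(\frac{\sqrt\delta\,q}{4}\Big)+k\,\Pb(x),
\]
where $x=(q-C/q-\delta q/4)/\sqrt{1-\delta}$.

As $(1-\delta)^{-1/2}\ge1+\delta/2$, we have $x\ge q+\delta q/8-2C/q\ge q$ for large $n$. The inequality $\Pb(q+y)\le e^{-qy}\Pb(q)$ for $y\ge0$ now gives $k\Pb(x)\le\alpha e^{2C-\delta q^2/8}$. So the right side of the last display tends to zero while the left side tends to $\eta^2/2$, a contradiction.
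\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\delta\in(0,1)$ and let $\Sigma_n\in\mathcal C_n(\delta)$. Under the global null the following are equivalent:
\begin{enumerate}
\item[(i)] $w_n\to\infty$;
\item[(ii)] $\FW_{\Hom}\to0$;
\item[(iii)] $\FW_{\Hoch}\to0$;
\item[(iv)] the FWER of every sequence of symmetric, universally valid MTPs tends to zero.
\end{enumerate}
If the statistics are the first $n$ terms of one infinite sequence, these conditions hold if and only if $\sup_jX_j=\infty$ almost surely.
\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:iff}}]
Theorem \ref{thm:zero} shows that (i) implies the other three. If (i) fails, then $w_n$ is bounded along a subsequence, and Theorem \ref{thm:lower} rules out (ii) and (iii). It also rules out (iv), because the MTP that rejects everything when $P_{(n)}\le\alpha$, and nothing otherwise, is symmetric and universally valid.

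For an infinite sequence, $w_n$ increases to $\EE\sup_jX_j$. If this limit is finite, the supremum is almost surely finite. If it is infinite, then \eqref{eq:conc} shows that the supremum is almost surely infinite.
\end{proof}

\begin{example}
Let $X_j=\sqrt{1-4^{-j}}\,Z_0+2^{-j}Z_j$. Every $\Sigma_n$ is nonsingular with entries at least $3/4$, so the FWER of Holm's method tends to zero by \cite{Dey}. However, $w_n\le2$. The FWER of Hochberg's method, which uses the same cutoffs, therefore stays bounded away from zero.
\end{example}

The condition of Theorem \ref{thm:zero} is also necessary in the equicorrelated setup with a varying correlation.

\begin{corollary}\label{cor:rho}
Let $\Sigma_n=M_n(\rho_n)$ with $\rho_n\in(0,1)$. Under the global null, the FWER of Hochberg's or Hommel's procedure tends to zero if and only if $\rho_n(1-\rho_n)\log n\to\infty$.
\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:rho}}]
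The condition says that $\rho_nw_n^2\to\infty$, so it is sufficient. If it fails, then along a subsequence either $\rho_n\ge1/2$ and $w_n$ is bounded, or $\rho_n\log n$ is bounded. Theorem \ref{thm:lower} covers the first case.

In the second case let $c_n=\Pb^{-1}(\alpha/n)$ and $c_n'=c_n/\sqrt{1-\rho_n}=c_n+O(1/c_n)$. Then $n\Pb(c_n')$ is bounded away from zero. Hence so is
\[
\PP(P_{(1)}\le\alpha/n)\ge\PP(Z_0\ge0)\,\PP\Big(\max_{1\le j\le n}Z_j\ge c_n'\Big).\qedhere
\]
\end{proof}

\begin{remark}
Corollary \ref{cor:iff} answers the question of \cite{Dey} on consonant procedures for those that are symmetric and universally valid. Symmetry cannot be dropped. The fixed-sequence procedure, which rejects $H_{0i}$ when $P_1,\dots,P_i\le\alpha$, is consonant and universally valid, and its FWER under the global null is $\alpha$ for every $\Sigma_n$.
\end{remark}

\section{Sharp Rates for Hommel's Procedure}

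Throughout this section $\delta\in(0,1)$ is fixed and
\[
\tau=\frac{\delta}{2-\delta}.
\]

\begin{theorem}\label{thm:main}
Let $\Sigma_n\in\mathcal C_n(\delta)$ and $w_n\to\infty$. Suppose that $\max_i\mu_i\le mw_n$ for a fixed $m\in[0,\tau)$. Then, uniformly over $T\in\mathcal T$,
\[
\PP\big(R_n(T)\ge1\big)\le\exp\Big\{-\Big(\frac{(\tau-m)^2}{2\delta}+o(1)\Big)w_n^2\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\Sigma_n=M_n(\delta)$ and $\mu_i=mw_n$ for all $i$. Let $T$ be Hommel's procedure or $T^*$. If $0\le m<\tau$, the bound of Theorem \ref{thm:main} holds with equality. If $m>\tau$, then $\PP(R_n(T)\ge1)\to1$.
\end{theorem}

\begin{theorem}\label{thm:range}
Let $\Sigma_n\in\mathcal C_n(\delta)$.
\begin{enumerate}
\item[(a)] If $w(\mathcal A)\to\infty$, then for all $T\in\mathcal T$ and whatever the means of the false nulls,
\[
\FW_T\le\exp\Big\{-\Big(\frac{\delta}{2(2-\delta)^2}+o(1)\Big)w(\mathcal A)^2\Big\}.
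\]
\item[(b)] Under the global null, if $w_n\to\infty$, all limit points of $\Lambda_n=-2w_n^{-2}\log\FW_{\Hom}$ lie in $[\delta/(2-\delta)^2,\,1/\delta]$. Every point of this interval is the limit of $\Lambda_n$ for some such sequence $\Sigma_n$.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{thm:main} has three steps.
\begin{enumerate}
\item A rejection requires a large maximum and few statistics below $z$. We make each of these two rare events typical by adding a drift to a Brownian motion.
\item The rotation \eqref{eq:rot} produces an index whose statistic is below $z$, unless its vector $v_j$ is strongly aligned with the drift. An index below $z$ belongs to a small set, and this allows only a weak alignment.
\item Step 2 leaves a gap between weak and strong alignment. An analyticity argument shows that the alignment cannot jump across this gap as the rotation varies. This yields two inequalities, which together give $\tau$.
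\end{enumerate}

\subsection{Three Lemmas}

In this subsection $\Sigma_n\in\mathcal C_n(\delta)$ and $w\to\infty$. ``With high probability'' means with probability tending to one. Let $B,B'$ be independent standard Brownian motions in $\RR^n$ on $[0,1]$, and let $B^t=-tB+\sqrt{1-t^2}\,B'$. Let $\gamma$ be the standard Gaussian measure on $\RR^n$.

\begin{definition}
A \emph{control} is a progressively measurable $\RR^n$-valued functional $h=(h_s)_{0\le s\le1}$ of a continuous path with $\int_0^1|h_s|^2ds\le1$. We write $\bar h=\int_0^1h_s\,ds$, so that $|\bar h|\le1$.
\end{definition}

The first lemma is a version of F\"ollmer's construction \cite{Fol,Leh}.

\begin{lemma}\label{lem:drift}
Fix $0<r_0<r$. If the Borel sets $E=E_n$ satisfy $\gamma(E)\ge e^{-r_0^2w^2/2}$, there are controls $h$ such that $B_1+rw\,\bar h(B)\in E$ with high probability.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:drift}}]
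Choose a smooth $f:\RR^n\to(0,2]$, constant outside a compact set, with $\int|f-\mathbf 1_E|\,d\gamma\le\gamma(E)/w$. Put $F(s,x)=\EE f(x+B_{1-s})$. For each $n$, the field $\nabla\log F$ is bounded and Lipschitz in $x$. Hence the equation
\[
U_s=B_s+\int_0^su_{s'}\,ds',\qquad u_s=\nabla\log F(s,U_s),
\]
has a unique solution for every path $B$, and the solution is adapted. By Girsanov's theorem $U_1$ has law $f\,d\gamma/F(0,0)$. So $\PP(U_1\notin E)\le1/(w-1)\to0$.

It\^o's formula gives
\[
\int_0^1\ip{u_s}{dB_s}+\frac12\int_0^1|u_s|^2ds=\log\frac{f(U_1)}{F(0,0)}\le\frac{r_0^2w^2}{2}+O(1).
\]
Taking expectations yields $\EE\int_0^1|u_s|^2ds=O(w^2)$, so the stochastic integral is $O_P(w)$. Therefore $\int_0^1|u_s|^2ds<r^2w^2$ with high probability. Take $h_s=u_s/(rw)$ until the integral of $|u|^2$ reaches $r^2w^2$, and $h_s=0$ afterwards.
\end{proof}

The second lemma says that in a small set, a vector that is well aligned with a control cannot give a very large value.

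\begin{lemma}\label{lem:small}
Fix $\kappa,\varepsilon>0$ and let $K_n=\exp\{(\kappa^2+o(1))w^2/2\}$. Let $S$ be a deterministic set with $|S|\le K_n$, and let $h$ be a control. With high probability, uniformly in $S$ and $h$, every $j\in S$ satisfies
\[
\ip{v_j}{B_1}\le w\Big(\kappa\sqrt{1-\max\{\delta,\ip{v_j}{\bar h(B)}^2\}}+\varepsilon\Big).
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:small}}]
The bound with $\delta$ in place of the maximum follows from \eqref{eq:conc} and \eqref{eq:slep}.

For the other bound, fix $\eta>0$ and a finite $\eta$-net of $[-1,1]$. For $c$ in the net put $Q_{j,c}=\int_0^1\ip{v_j-ch_s}{dB_s}$. Its quadratic variation is at most $1-2c\ip{v_j}{\bar h}+c^2$. On the event $|\ip{v_j}{\bar h}-c|\le\eta$, this is at most $\nu_c^2=1-c^2+2\eta$. The exponential inequality for continuous martingales \cite[Chapter IV]{RY} gives
\[
\PP\big(Q_{j,c}\ge(\kappa+\eta)w\nu_c,\ |\ip{v_j}{\bar h}-c|\le\eta\big)\le e^{-(\kappa+\eta)^2w^2/2}.
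\]
The sum of these bounds over $j\in S$ and $c$ tends to zero. Also $|\int_0^1\ip{h_s}{dB_s}|\le\eta w$ except with probability at most $(\eta w)^{-2}$. So with high probability every $j\in S$ satisfies
\[
\ip{v_j}{B_1}\le(\kappa+\eta)w\sqrt{1-\ip{v_j}{\bar h}^2+4\eta}+\eta w.
\]
It remains to take $\eta$ small.
\end{proof}

The third lemma rules out jumps.

\begin{lemma}\label{lem:jump}
Let $V_n,V_n'$ be measurable functions of a path with values in the unit ball of $\RR^n$, and let $C_n(t)=\ip{V_n(B^t)}{V_n'(B)}$. Along a subsequence, $C_n(t)$ converges in law for every $t\in(0,1)$. Let $\sigma(t)$ be the largest absolute value in the support of the limit law. Suppose that $0<t_1<t_2<1$, $0<\beta<1$ and $\sigma\le\beta$ on $(t_1,t_2)$. Then
\[
\sigma(t_1)\le\beta\qquad\text{and}\qquad\limsup_{t\to t_1}\sigma(t)\le\beta .
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:jump}}]
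For an integer $p\ge1$, apply \eqref{eq:mehler} to the tensor powers $V_n^{\otimes p}$ and $(V_n')^{\otimes p}$. This expresses $\EE\,C_n(t)^p$ as a power series in $t$. By the Cauchy--Schwarz inequality, the absolute values of its coefficients sum to at most one. The series thus defines a holomorphic function on the unit disc, bounded by one.

By Montel's theorem and a diagonal argument, along a subsequence these functions converge locally uniformly, for every $p$, to holomorphic functions $\varphi_p$ with $|\varphi_p|\le1$. Since $|C_n(t)|\le1$, convergence of moments gives convergence in law. Moreover
\[
\sigma(t)=\sup_{p\ge1}\varphi_{2p}(t)^{1/(2p)}.
\]
The hypothesis and continuity give $|\varphi_{2p}|\le\beta^{2p}$ on $[t_1,t_2]$.

Let $\omega$ be the harmonic measure of $[t_1,t_2]$ in the unit disc slit along this segment. Both boundary components of this domain are nondegenerate continua, so it is regular for the Dirichlet problem. Hence $\omega$ extends continuously to the segment, with value $1$ there. The two-constants theorem \cite[Section 4.3]{Ran}, which is the maximum principle for $\log|\varphi_{2p}|-2p\,\omega\log\beta$, gives $|\varphi_{2p}|\le\beta^{2p\omega}$ throughout the disc. Therefore $\sigma(t)\le\beta^{\omega(t)}$ on $(0,1)$, and both claims follow.
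\end{proof}

\subsection{The Upper Bound}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}}]
It suffices to treat Hommel's procedure. If the bound fails, there are constants $0<r_0<r<(\tau-m)/\sqrt\delta$ such that, along a subsequence,
\[
\PP(R_n(\Hom)\ge1)\ge2e^{-r_0^2w^2/2}.
\]
Note that $r<\tau/\sqrt\delta<1$. Put $y=r\sqrt\delta+m$, so that $y<\tau$.

\medskip
\noindent\emph{Step 1: two rare events.}
For $x\in\RR^n$ let $S(x)=\{j:\ip{v_j}{x}<z-mw\}$. Every $j\in S(G)$ has $P_j>\alpha$, and $P_{(1)}\ge\Pb(\Psi(G)+mw)$. By Lemma \ref{lem:hom}(a), a rejection implies
\[
|S(G)|\le\alpha/\Pb(\Psi(G)+mw).
\]
Choose $q$ with $\PP(\Psi(G)\ge q)=e^{-r_0^2w^2/2}$. By \eqref{eq:conc}, $w-O(1)\le q\le(1+r_0)w$. Passing to a subsequence, we may assume that $q/w+m\to\kappa$, where $\kappa\ge1+m$. Put
\[
K_n=\alpha/\Pb(q+mw)=\exp\{(\kappa^2+o(1))w^2/2\}.
\]
A rejection with $\Psi(G)<q$ forces $|S(G)|\le K_n$. So both $\{x:|S(x)|\le K_n\}$ and $\{x:\Psi(x)\ge q\}$ have Gaussian measure at least $e^{-r_0^2w^2/2}$. Lemma \ref{lem:drift} provides controls $h$ and $g$ such that, with high probability,
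\begin{equation}\label{eq:two}
|S(B_1+rw\,\bar h(B))|\le K_n\qquad\text{and}\qquad\Psi(B_1+rw\,\bar g(B))\ge q .
\end{equation}

Steps 2 and 3 prove the following statement.

\medskip
\noindent\textbf{Claim.} \emph{Fix $c\in[\sqrt\delta,1]$ and $\ell\in(0,\kappa]$. Suppose that along a subsequence there are measurable indices $I=I(B)$, controls $e$ and sets of paths $D$ with $\liminf\PP(B\in D)>0$, such that for $B\in D$,}
\[
\ip{v_I}{B_1}\ge\ell w\qquad\text{\emph{and}}\qquad\max\{\sqrt\delta,\ip{v_I}{\bar e(B)}\}\ge c .
\]
\emph{Then}
\begin{equation}\label{eq:claim}
\ell^2\le\kappa^2(1-c^2)+(rc+m)^2 .
\end{equation}

\noindent\emph{Step 2: the gap.}
Suppose that \eqref{eq:claim} fails. Then $t_0=(rc+m)/\ell$ lies in $(0,1)$. For $t\in[t_0,1]$ define
\[
a(t)=\sqrt{1-(1-t^2)\ell^2/\kappa^2},\qquad b(t)=\frac{t\ell-m}{r}.
\]
The failure of \eqref{eq:claim} says that $a(t_0)<c=b(t_0)$. Since $\ell\le\kappa$, we have $a(t)\ge t\ell/\kappa$. It follows that $0<a'(t)\le\ell/\kappa<\ell/r=b'(t)$. Hence
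\begin{equation}\label{eq:ab}
a<b\ \text{ on }[t_0,1],\qquad\text{and in particular }\ b(1)>a(1)=1 .
\end{equation}

Fix $t\in[t_0,1)$ and $\varepsilon>0$. Put $J=I(B^t)$ and
\[
C_n(t)=\ip{v_J}{\bar h(B)}\,\mathbf 1\{B^t\in D\},\qquad
\Omega=\{B^t\in D,\ C_n(t)\le b(t)-\varepsilon\}.
\]
The path $B^t$ is independent of $\sqrt{1-t^2}\,B+tB'$, so \eqref{eq:rot} applies with $G=B_1$ and $G'=B_1'$. On $\Omega$ it gives
\begin{align}
\ip{v_J}{B_1+rw\,\bar h(B)}&\le-t\ell w+|\xi|+rw(b(t)-\varepsilon)=-mw-r\varepsilon w+|\xi|,\label{eq:low}\\
\ip{v_J}{B_1'}&\ge\sqrt{1-t^2}\,\ell w-|\xi|=\kappa w\sqrt{1-a(t)^2}-|\xi|.\label{eq:high}
\end{align}
Let $S^*=S(B_1+rw\,\bar h(B))$, a function of $B$ alone. By \eqref{eq:two} and \eqref{eq:low}, outside an event of vanishing probability, $\Omega$ implies $J\in S^*$ and $|S^*|\le K_n$.

Now condition on $B$. The set $S^*$ becomes deterministic. Both $h(B)$ and $e(B^t)$ are controls as functionals of $B'$, the first being deterministic. Apply Lemma \ref{lem:small} to $B'$ with each of them. For every $\varepsilon'>0$, outside an event of vanishing probability, we obtain on $\Omega$
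\[
\ip{v_J}{B_1'}\le w\Big(\kappa\sqrt{1-\max\{c,|C_n(t)|\}^2}+\varepsilon'\Big).
\]
Comparing this with \eqref{eq:high} and taking $\varepsilon'$ small gives
\begin{equation}\label{eq:gap}
\PP\big(\Omega\cap\big\{\max\{c,|C_n(t)|\}>a(t)+\varepsilon\big\}\big)\to0 .
\end{equation}

\noindent\emph{Step 3: the gap cannot be crossed.}
Apply Lemma \ref{lem:jump} with $V_n=v_I\mathbf 1_D$ and $V_n'=\bar h$, and pass to the subsequence it provides. If $a(t)+\varepsilon<|C_n(t)|<b(t)-\varepsilon$, then the event in \eqref{eq:gap} occurs. So the limit law gives no mass to $\{x:a(t)<|x|<b(t)\}$. For every $t\in[t_0,1)$ we therefore have
\begin{equation}\label{eq:dich}
\sigma(t)\le a(t)\qquad\text{or}\qquad\sigma(t)\ge b(t).
\end{equation}

Take $t=t_0$ and $\varepsilon<c-a(t_0)$. Then \eqref{eq:gap} says that $\PP(\Omega)\to0$, and so
\[
\liminf\PP\big(C_n(t_0)\ge b(t_0)-\varepsilon\big)\ge\liminf\PP(B\in D)>0 .
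\]
Letting $\varepsilon\downarrow0$ gives $\sigma(t_0)\ge b(t_0)$.

Let $t_1=\sup\{t\in[t_0,1):\sigma(t)\ge b(t)\}$. Since $\sigma\le1<b(1)$, we have $t_1<1$. By \eqref{eq:ab} we can choose $t_2\in(t_1,1)$ with $\beta=a(t_2)<b(t_1)$. Then $\beta\in(0,1)$, and \eqref{eq:dich} gives $\sigma\le\beta$ on $(t_1,t_2)$. By Lemma \ref{lem:jump}, $\sigma<b$ on a neighborhood of $t_1$, including $t_1$ itself. This contradicts the definition of $t_1$ and proves the Claim.

\medskip
\noindent\emph{Conclusion.}
We apply the Claim twice. First let $I$ maximize $\ip{v_j}{B_1}$, and take $e=0$ and $c=\sqrt\delta$. By \eqref{eq:conc}, the hypothesis holds for every $\ell\in(0,1)$. Hence
\begin{equation}\label{eq:first}
1\le\kappa^2(1-\delta)+y^2 .
\end{equation}

Next let $I$ maximize $\ip{v_j}{B_1+rw\,\bar g(B)}$, and take $e=g$. Put $\hat c=\max\{\sqrt\delta,\ip{v_I}{\bar g(B)}\}$ and fix $\eta\in(0,(1-r)/2)$. By \eqref{eq:two}, with high probability
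\[
\ip{v_I}{B_1}\ge(\kappa-m-r\hat c-\eta)w .
\]
By the pigeonhole principle there is $c_\eta\in[\sqrt\delta,1]$ such that $\PP(c_\eta\le\hat c\le c_\eta+\eta)$ is bounded away from zero along a subsequence. The Claim then applies with $c=c_\eta$ and $\ell=\kappa-m-rc_\eta-2\eta\in(0,\kappa]$. Letting $\eta\downarrow0$ along a sequence for which $c_\eta$ converges, we find $c\in[\sqrt\delta,1]$ with
\[
\big(\kappa-(rc+m)\big)^2\le\kappa^2(1-c^2)+(rc+m)^2 .
\]
This simplifies to
\begin{equation}\label{eq:second}
\kappa\le\frac{2r}{c}+\frac{2m}{c^2}\le\frac{2y}{\delta}.
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second} gives
\[
1\le y^2\Big(\frac{4(1-\delta)}{\delta^2}+1\Big)=\frac{y^2}{\tau^2},
\]
which contradicts $y<\tau$.
\end{proof}

\subsection{Extremal Correlation Matrices}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:sharp}}]
Write $X_j=mw+\sqrt\delta Z_0+\sqrt{1-\delta}\,Z_j$, and recall that $w\sim\sqrt{2(1-\delta)\log n}$. In both cases $T$ is Hommel's procedure at a level $\alpha_n$ with $\log(1/\alpha_n)=o(\log n)$.

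Fix $y\in(\tau,1)$ and let $E=\{mw+\sqrt\delta Z_0\ge yw\}$. On $E$ we have $X_j\ge yw+\sqrt{1-\delta}\,Z_j$. So $P_j>\alpha_n/2$ requires $Z_j<-(y-o(1))\sqrt{2\log n}$. By Markov's inequality, with high probability at most $n^{1-y^2+o(1)}$ of the $Z_j$ are this small. Also $\max_{j\ge1}Z_j\ge(1-o(1))\sqrt{2\log n}$ with high probability. These two events are independent of $E$. When all three occur,
\[
N(\alpha_n/2)\,P_{(1)}\le n^{1-y^2-(1-\delta)(1+y)^2+o(1)}=n^{(1+y)(\delta-(2-\delta)y)+o(1)}.
\]
The exponent has a negative limit because $y>\tau$. By Lemma \ref{lem:hom}(b),
\[
\PP(R_n(T)\ge1)\ge(1-o(1))\,\PP(E)=(1-o(1))\,\Pb\Big(\frac{(y-m)w}{\sqrt\delta}\Big).
\]
If $m<\tau$, let $y\downarrow\tau$ and compare with Theorem \ref{thm:main}. If $m>\tau$, choose $y<m$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:range}}]
The number of statistics plays no role in the proof of Theorem \ref{thm:main}. Applying that theorem to $\mathcal A$ with $m=0$ and using Lemma \ref{lem:hom}(c) gives (a). Together with Theorem \ref{thm:lower}, this confines the limit points in (b) to the stated interval. By Theorem \ref{thm:sharp}, $M_n(\delta)$ attains the left endpoint.

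For the right endpoint, split the indices into $k=\lfloor\log n\rfloor$ blocks of size at least $\lfloor n/k\rfloor$. Let every statistic in block $i$ equal $\sqrt\delta Z_0+\sqrt{1-\delta}\,Z_i$. The resulting matrix $\Gamma_n$ lies in $\mathcal C_n(\delta)$ and has $w\sim\sqrt{2(1-\delta)\log k}$. If one $p$-value exceeds $\alpha$, then at least $\lfloor n/k\rfloor$ do. There are only $k$ distinct $p$-values, so Lemma \ref{lem:hom}(a) gives, for $\varepsilon\in(0,1)$ and $x=(1-\varepsilon)\sqrt{2\log k}$,
\[
\FW_{\Hom}\le\frac{k\alpha}{\lfloor n/k\rfloor}+\PP\Big(\min_jX_j\ge z\Big)
\le\frac{k\alpha}{\lfloor n/k\rfloor}+\Phi(x)^k+\Pb\Big(\frac{z+\sqrt{1-\delta}\,x}{\sqrt\delta}\Big).
\]
The first two terms decay faster than any power of $k$. The third is $\exp\{-((1-\varepsilon)^2+o(1))w^2/(2\delta)\}$. Since $\varepsilon$ is arbitrary, $\Lambda_n\to1/\delta$.

Finally consider $(1-\lambda)M_n(\delta)+\lambda\Gamma_n\in\mathcal C_n(\delta)$ for $\lambda\in[0,1]$. It is the covariance of $\sqrt{1-\lambda}\,Y^{(0)}+\sqrt\lambda\,Y^{(1)}$, where the two vectors are independent with covariances $M_n(\delta)$ and $\Gamma_n$. By Jensen's inequality its width is at least $2^{-1/2}$ times the smaller of their widths, so it diverges uniformly in $\lambda$. For fixed $n$ the width is continuous in $\lambda$. So is the FWER, since the decisions depend only on comparisons of the statistics with finitely many cutoffs, and equality with a cutoff has probability zero. The FWER is positive by Theorem \ref{thm:lower}. By the intermediate value theorem, $\Lambda_n$ takes any given interior value of the interval at some $\lambda=\lambda_n$, for all large $n$.
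\end{proof}

\section{Power Analysis}

The zero-power results of \cite{Dey} for Hochberg's and Hommel's procedures assume equicorrelation and bounded means. Since $\mathrm{AnyPwr}_T\le\PP(R_n(T)\ge1)$, with equality when all nulls are false, Theorems \ref{thm:main} and \ref{thm:sharp} show how far both assumptions can be relaxed.

\begin{corollary}\label{cor:power}
Fix $\delta\in(0,1)$. Let $\Sigma_n\in\mathcal C_n(\delta)$ and $w_n\to\infty$. If
\[
\limsup_{n\to\infty}\frac{\max_i\mu_i}{w_n}<\frac{\delta}{2-\delta},
\]
then $\mathrm{AnyPwr}_T\to0$ uniformly over $T\in\mathcal T$. With any larger constant the statement is false, both for Hommel's procedure and for the symmetric, universally valid procedure $T^*$.
\end{corollary}

Combining this with Theorem \ref{thm:lower} gives the counterpart of Corollary \ref{cor:iff}.

\begin{corollary}
Fix $\delta\in(0,1)$ and let $\Sigma_n\in\mathcal C_n(\delta)$. Suppose that the means are uniformly bounded and that at least one null is false for each $n$. Then the $\mathrm{AnyPwr}$ of Hochberg's or Hommel's procedure tends to zero if and only if $w_n\to\infty$.
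\end{corollary}

\section{Concluding Remarks}

When the correlations are bounded away from zero, Holm's method becomes conservative under the global null simply because the number of hypotheses grows. Hochberg's and Hommel's procedures become conservative exactly when the Gaussian width grows. For Hommel's procedure the logarithm of the FWER is then of order $-w_n^2$. Equicorrelation gives the slowest decay on this scale, and large blocks of repeated statistics give the fastest. No symmetric procedure that is valid under arbitrary dependence has a slower decay than Hommel's.

Several questions remain. Our upper bounds apply to Hochberg's procedure, but we do not claim that their constants are sharp for it. Theorem \ref{thm:zero} allows the smallest correlation to tend to zero, yet it does not characterize the zero limit among all nonnegative correlation matrices. The proof of Theorem \ref{thm:main} uses compactness and gives no explicit form for the $o(1)$ term. Two-sided tests would need a separate treatment.

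\end{document}
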